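# Seed Determinism of Discrete Flow with a Uniform Source

Claude

*Autonomous unpublished manuscript*

**Abstract.** A discrete flow model draws randomness from its initial state (the seed) and from its jumps. We ask which of the two decides the sample. For the mixture path with a uniform source, a fixed vocabulary and length $D$, we compare the jump process with the continuous flow matching ODE started from the same seed. The comparison needs no condition on the data. It shows that every additive statistic of the sample, such as a token frequency, is a function of the seed up to an error $O(1/\log D)$. The same statement is false for bigram frequencies. For a random dataset of $n$ sequences, we find a phase transition at $\log n\asymp D^{1/3}$. Below it, the flow returns the training point nearest to the seed. Above it, two runs from one seed disagree. In the critical window we compute the exact limiting probability of agreement.

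## 1 Introduction

Discrete flow models (Campbell et al., 2024; Gat et al., 2024) generate a sequence by running a continuous-time Markov chain from a simple source distribution. Their error analysis (Wan et al., 2026; Pham et al., 2026) concerns the law of the final state.

Wan et al. (2026) write the chain as its initial state plus a stochastic integral, and they point out that discrete flow has no initialization error. This does not say how much the sample depends on the initial state. A diffusion sampler with a long horizon forgets its seed, and a masked source has only one seed. A continuous flow is determined by its seed. For a uniform source, we ask:

> If the discrete flow is run twice from the same seed, with independent jumps, what do the two samples have in common?

Each run makes order $D$ random jumps, so one might expect the two runs to reach different modes of the data. However, the mode is typically chosen by a time of order $D^{-1/2}$. Only about $\sqrt D$ jumps have occurred by then. Their fluctuations have size $D^{1/4}$, while those of the seed have size $\sqrt D$. We determine how far this observation reaches.

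Our contributions are the following.

1. For **every** data distribution, the additive statistics of the sample are predicted by a continuous flow started from the one-hot seed (Theorem 1). If the data entropy is $o(\log^2D)$, the seed determines all but $o(D)$ tokens (Corollary 1). The first statement does not extend to statistics of adjacent pairs (Theorem 2).
2. For a random dataset, we find the limiting probability that two runs coincide, at every growth rate of the sample size (Theorem 3).

All proofs are in the Appendix.

**Notation.** The vocabulary $\mathcal S$ has fixed size $S\ge2$, and $D\ge3$. The uniform law on $\mathcal S^D$ is $\pi$, the Hamming distance is $d_H$, and Shannon entropy is $H$. We write $x^{d\to s}$ for $x$ with token $d$ replaced by $s$. The centered one-hot encoding is $\bar x^{d,s}=\mathbb 1(x^d=s)-1/S$. Thus $\langle\bar x,\bar z\rangle$ is the number of matching tokens minus $D/S$, and $\|\bar x\|^2=D(1-1/S)$. Constants $C,c>0$ depend only on $S$ and may change between occurrences.

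## 2 Theoretical Background

### 2.1 Discrete Flow-Based Models

Let $\xi_0\sim\pi$ and $\xi_1\sim p_1$ be independent. Form $\xi_t\sim p_t$ by taking each token independently from $\xi_1$ with probability $t$, and from $\xi_0$ otherwise. Other schedules amount to a change of time. The oracle flow $X(t)$ starts from $X(0)\sim\pi$ and jumps from $x$ to $x^{d\to s}$, $s\neq x^d$, at rate

$$u_t^d(s,x)=\frac{\mathbb P(\xi_1^d=s\mid \xi_t=x)}{1-t}.$$

It satisfies $X(t)\sim p_t$ (Gat et al., 2024).

Let $\xi_t^{d,0}$ and $\xi_t^{d,1}$ be $\xi_t$ with token $d$ set to $\xi_0^d$ and $\xi_1^d$ respectively, and let $q_t^d$ be the law of $\xi_t^{d,1}$. For $s\ne x^d$,

$$p_t(x)\,u_t^d(s,x)=\mathbb P\big(\xi_t^{d,0}=x,\ \xi_t^{d,1}=x^{d\to s}\big)=q_t^d(x^{d\to s})/S. \tag{1}$$

The mean jump rate is therefore at most $D$. So $X(1)=\lim_{t\uparrow1}X(t)$ exists and has law $p_1$.

### 2.2 The Flow as a Stochastic Integral

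For $\theta\in\mathbb R^{D\times S}$, let $w_\theta(z)\propto p_1(z)e^{\langle\theta,\bar z\rangle}$. Let $m(\theta)$ and $\Sigma(\theta)=\nabla m(\theta)$ be the mean and covariance of $\bar z$ under $w_\theta$. The posterior of $\xi_1$ given $\xi_t=x$ is $w_{\beta_t\bar x}$, where $\beta_t=\log(1+St/(1-t))$. Write $m_t=m(\beta_t\bar X(t))$ and $\Sigma_t=\Sigma(\beta_t\bar X(t))$. Compensating the jumps (Wan et al., 2026, Proposition 5) gives

$$\bar X(t)=\bar X(0)+\int_0^t\frac{m_s-\bar X(s)}{1-s}\,ds+M_t, \tag{2}$$

where $M$ is a martingale.

We use a standard consequence of $e^x\le1+x+x^2$ for $|x|\le1$. Let $N$ be a compensated sum of jumps of size at most $a_t$ and total intensity at most $\nu_t$, with $a,\nu$ deterministic. Then

$$\exp\Big(\lambda N_t-\lambda^2\int_0^t a_s^2\nu_s\,ds\Big)\ \text{ is a supermartingale if }\ |\lambda|\sup_s a_s\le1. \tag{3}$$

## 3 Main Results

We first define the objects being compared. We then treat arbitrary data, and finally random datasets.

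### 3.1 Additional Notations

Let $X'$ be a second run of the flow, with $X'(0)=X(0)$ and conditionally independent of $X$ given the seed. An *additive statistic* is a function $\Phi(x)=D^{-1}\sum_d v^{d,x^d}$ with $v\in[0,1]^{D\times S}$. Examples are token frequencies and the overlap with a fixed template.

Define $y_t$, a function of the seed alone, by

$$\dot y_t=m(St\,y_t),\qquad y_0=\bar X(0). \tag{4}$$

This is the flow matching ODE for the path $g+t\bar\xi_1$, where $g$ is a centered Gaussian with the covariance of $\bar X(0)$. Indeed, $\mathbb E[\bar\xi_1\mid g+t\bar\xi_1=y]=m(Sty)$.

### 3.2 Seed Determinism without Conditions on the Data

**Comparison with the Continuous Flow.** A short run of (4) predicts the final state of the discrete chain.

**Theorem 1 (Comparison).** *Let $p_1$ be any distribution on $\mathcal S^D$, let $1\le K\le\log D$, and set $T=K/\sqrt D$. There is an event $\mathcal G$ with $\mathbb P(\mathcal G^c)\le CK^2/\log^2D$ such that, for all $v\in[0,1]^{D\times S}$ and $\epsilon\in(0,1]$,*

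$$\mathbb P\Big(\mathcal G\cap\big\{|\langle v,\bar X(1)-y_T/T\rangle|>\epsilon D\big\}\Big)\le Ce^{-cK^2\epsilon^2}.$$

**Corollary 1 (Seed Determinism).** *For every $p_1$, every additive statistic $\Phi$ and every $\epsilon\in(0,1]$,*

$$\text{(a)}\quad\mathbb E|\Phi(X(1))-\Phi(X'(1))|\le\frac{C}{\log D},$$

$$\text{(b)}\quad\mathbb P\big(d_H(X(1),X'(1))>\epsilon D\big)\le\frac{C\sqrt{1+H(p_1)}}{\epsilon\log D}.$$

By (a), if the data consist of two classes separated by a fixed gap in an additive statistic, then the seed picks the class, whatever the entropy within each class. Part (b) applies to the empirical distribution of any dataset of size $\exp(o(\log^2D))$.

**Failure for Bigrams.** Let $\Phi_2(x)=(D-1)^{-1}\sum_{d<D}\mathbb 1(x^d=x^{d+1})$.

**Theorem 2 (Bigram Statistics).** *Let $S=2$. Along a sequence $D\to\infty$, there are distributions $p_1$ for which $(\Phi_2(X(1)),\Phi_2(X'(1)))$ converges in law to a pair of independent variables, each uniform on $\{5/8,7/8\}$.*

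**Remark 1 (Discussion on the Vocabulary).** Corollary 1 cannot hold uniformly in $S$. Let $p_1$ be uniform on two constant words, and let $S/D\to\infty$. With probability $(1-2/S)^D\to1$ the seed contains neither token. By symmetry, the output is then a fair coin.

### 3.3 Phase Transition on a Random Dataset

Let $z_1,\dots,z_n$, $n\ge2$, be i.i.d. from $\pi$, and let $p_1$ be their empirical distribution. Both runs use this dataset, and probabilities include its randomness. Define

$$t_*=\sqrt{\frac{2\log n}{(S-1)D}},\qquad \gamma=8t_*\log n=\sqrt{\frac{128\log^3n}{(S-1)D}}.$$

For independent standard Gaussians $Z,Z'$, let

$$\Theta(\gamma)=\mathbb E_Z\Big[\Big(\mathbb E_{Z'}\,e^{\sqrt\gamma\,(Z'-Z)_+}\Big)^{-1}\Big].$$

This function decreases continuously from $\Theta(0)=1$ to $\Theta(\infty)=0$.

**Theorem 3 (Phase Transition).**

*(a) With probability at least $1-C(\log^3(nD)/D)^{1/4}$, the sample $X(1)$ is the unique training point nearest to $X(0)$ in Hamming distance.*

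*(b) For all $n$,*
$$\mathbb P(X(1)=X'(1))\le(n^{-1}+S^{-D})^{c\min(t_*,1)}+CDn^{-1/4}.$$

*(c) If $D\to\infty$ and $\gamma\to\gamma_0\in[0,\infty]$, then $\mathbb P(X(1)=X'(1))\to\Theta(\gamma_0)$.*

The exponent $1/4$ in (a) cannot be increased. For $n=S=2$, this follows from Lemma 4, applied to the positions where the two points differ.

**Remark 2 (Relation to Generator Matching).** Suppose a learned rate meets the conditions of Theorem 1 of Wan et al. (2026) and has excess risk $\mathcal E$ on $[0,1-\tau]$. Their proof bounds the KL divergence of the path measures by $\mathcal E$. By (1), the oracle flow jumps after time $1-\tau$ with probability at most $\tau D$. Hence the joint law of the seed and two learned, early-stopped outputs is within $\sqrt{2\mathcal E}+2\tau D$ of the oracle one in total variation. Our conclusions transfer with this additional error.

## 4 Related Works

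**Couplings in Discrete Flow Models.** Yoo et al. (2025) and Park et al. (2025) retrain on the seed–sample pairs produced by a discrete flow. The latter use the closed-form rates of a finite dataset, which is the setting of Theorem 3. Zhang et al. (2023) design a different sampler in order to reduce the uncertainty of the output given the seed. We know of no earlier theorem showing that the standard mixture-path flow becomes deterministic, or locating where this fails.

**Links between Discrete and Continuous Models.** Gat et al. (2024) observe that discrete and continuous velocities have the same form. Sahoo et al. (2025) and Haxholli (2026) obtain discrete probability paths from continuous ones by an argmax map. Winkler et al. (2024) connect a reversed Ehrenfest process to an SDE as its number of states grows. Theorem 1 compares the outputs of two samplers started from one seed. Classical fluid limits (Kurtz, 1970) assume a fixed dimension and a Lipschitz drift. Here the dimension grows and the data are arbitrary. We use a discrete version of the covariance identity of stochastic localization (see Eldan, 2020).

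**Dynamical Regimes.** Biroli et al. (2024) study two diffusion trajectories cloned at an intermediate time, and identify a collapse time through the random energy model. Takahashi et al. (2026) extend this analysis to discrete diffusion. Our $t_*$ is that collapse time to leading order. Cloning those samplers in pure noise gives independent outputs, so they have no counterpart of the transition at $\log n\asymp D^{1/3}$. The function $\Theta$ is the concurrence probability (Dombry et al., 2018) of the extreme value law of Hüsler and Reiss (1989). Our proof of Theorem 3(b) uses the soft covering idea of Wyner (1975) and the hypercontractive agreement bound of Bogdanov and Mossel (2011).

## 5 Conclusion and Future Works

For long sequences over a fixed vocabulary, the seed of a uniform-source discrete flow determines every additive statistic of the sample. It need not determine bigram statistics. On a random dataset it determines the whole sample exactly when $\log n=o(D^{1/3})$.

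**Limitations.** (1) We have not determined the optimal rate in Corollary 1(a). Lemma 4 only excludes rates faster than $D^{-1/4}$. (2) The results are asymptotic, with large constants that depend on $S$. They give no numerical guarantee at practical sizes. The joint growth of $S$ and $D$ is left for future work.

# Appendix

Appendix A collects four lemmas. Appendices B and C prove the results of Sections 3.2 and 3.3.

## A Some Useful Lemmas

**Lemma 1 (Early Commitment).** *Let $v\in[0,1]^{D\times S}$ vanish outside $L$ positions. For $T\in(0,1)$ and $\epsilon\in(0,1]$,*

$$\mathbb P\big(|\langle v,\bar X(T)/T-\bar X(1)\rangle|>\epsilon L\big)\le4e^{-\epsilon^2T^2L/8}.$$

*Proof.* By (1), the time reversal of $X$ jumps from $x$ to $x^{d\to s}$ at rate

$$\frac{q_t^d(x)}{Sp_t(x)}=\frac{\mathbb P(\xi_0^d=s\mid\xi_t=x)}{t}.$$

Put $m^0_t(x)=\mathbb E[\bar\xi_0\mid\xi_t=x]$. In reversed time $\bar X$ has drift $(m^0_t-\bar X)/t$, so $\bar X(t)/t$ has drift $m^0_t/t^2$. Hence

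$$\langle v,\bar X(T)/T-\bar X(1)\rangle=\int_T^1\langle v,m^0_t(X(t))\rangle\,t^{-2}dt+N,$$

where $N$ is the terminal value of a martingale in reversed time, with jumps at most $1/t$ and intensity at most $L/t$.

By (3), $\mathbb Ee^{\lambda N}\le e^{\lambda^2L/(2T^2)}$ for $|\lambda|\le T$. Hoeffding's lemma gives $\mathbb Ee^{\lambda\langle v,\bar\xi_0\rangle}\le e^{\lambda^2L/8}$. Apply Jensen's inequality to the conditional expectation and to the time integral, whose total weight is at most $1/T$. This bounds the moment generating function of the integral by $e^{\lambda^2L/(8T^2)}$. Chernoff's bound for each term at level $\epsilon L/2$, with $\lambda=\pm\epsilon T^2/2$, gives the claim. ∎

**Lemma 2 (Posterior Covariance).** *For every $p_1$,*

$$S\int_0^{1/(S+1)}t\,\mathbb E\|\Sigma_t\|_F^2\,dt\le4D.$$

*Proof.* Write $m_t(x)=m(\beta_t\bar x)$ and $V(t)=\sum_xp_t(x)\|m_t(x)\|^2\in[0,D]$. The kernel $p_{t|1}(\cdot|z)$ of $\xi_t$ given $\xi_1=z$ solves

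$$t\,\partial_tf(x)=S^{-1}\sum_{d,s}\big(f(x)-f(x^{d\to s})\big).$$

By linearity, so do $p_t$ and $p_tm_t$. Differentiating $V$ and using the symmetry of the neighbor relation gives

$$tV'(t)=S^{-1}\sum_xp_t(x)\sum_{d,s}\|m_t(x^{d\to s})-m_t(x)\|^2.$$

Fix $x$ and $d$. Let $\Sigma^s$ be column $(d,s)$ of $\Sigma(\beta_t\bar x)$, so that $\sum_s\Sigma^s=0$. Replacing $x$ by $x^{d\to s}$, $s\ne x^d$, tilts the posterior by

$$g(z)=1+(e^{\beta_t}-1)\big[\mathbb 1(z^d=s)-e^{-\beta_t}\mathbb 1(z^d=x^d)\big].$$

Therefore

$$m_t(x^{d\to s})-m_t(x)=(e^{\beta_t}-1)\,\frac{\Sigma^s-e^{-\beta_t}\Sigma^{x^d}}{\mathbb E[g(\xi_1)\mid\xi_t=x]}.$$

For $t\le1/(S+1)$ we have $g\le e^{\beta_t}\le2$ and $e^{\beta_t}-1\ge St$. Also,

$$\sum_{s\ne x^d}\|\Sigma^s-e^{-\beta_t}\Sigma^{x^d}\|^2\ge\sum_{s\ne x^d}\|\Sigma^s\|^2+2e^{-\beta_t}\|\Sigma^{x^d}\|^2\ge\sum_s\|\Sigma^s\|^2.$$

Thus $V'(t)\ge(St/4)\,\mathbb E\|\Sigma_t\|_F^2$, and we integrate. ∎

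**Lemma 3 (Perturbation of the Posterior Mean).** *Let $\theta,a,\zeta\in\mathbb R^{D\times S}$ with $\sqrt D\|a\|\le1$, and put $\eta=\sum_zw_\theta(z)|e^{\langle\zeta,\bar z\rangle}-1|$. Then*

$$\|m(\theta+a+\zeta)-m(\theta)\|\le e^2\|\Sigma(\theta)\|_F\|a\|+2e^2\sqrt D\,\eta.$$

*Proof.* For $\rho\in[0,1]$ we have $w_{\theta+\rho a}\le e^2w_\theta$. Hence $\Sigma(\theta+\rho a)\preceq e^2\Sigma(\theta)$, which bounds $\|m(\theta+a)-m(\theta)\|$ by the first term.

For a probability measure $w$ and a function $g>0$, we have $\|gw/w(g)-w\|_1\le2w(|g-1|)$. Taking $w=w_{\theta+a}$ gives $\|w_{\theta+a+\zeta}-w_{\theta+a}\|_1\le2e^2\eta$. Since $\|\bar z\|\le\sqrt D$, this yields the second term. ∎

**Lemma 4 (Two Modes).** *Let $\mathcal S=\{\pm1\}$, let the length $L$ be even and large, and let $p_1$ be uniform on the two constant words. If $b$ is the sign of $X(1)$, then*

$$\mathbb E\big|\mathbb E[b\mid X(0)]\big|\le1-cL^{-1/4}.$$

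*In particular, $\mathbb P(X(1)\ne X'(1))\ge cL^{-1/4}/2$.*

*Proof.* Put $h=\sum_dX^d$ and $\mu=\tanh(h\operatorname{artanh}t)$. A token $x$ flips at rate $(1-x\mu)/(2(1-t))$. So $h$ is a Markov chain on the even integers, with steps $\pm2$, whose rates are invariant under $h\mapsto-h$.

Let $a=\lfloor L^{1/4}/8\rfloor$ and $T_0=32a^2/L$. Start from $0\le h(0)\le a$, and stop at the first time $\tau$ when $h\in\{0,2a\}$ or $t=T_0$. Before $\tau$, the drifts of $h^2$ and $h$ satisfy

$$\frac{2(L-h^2+(L-1)h\mu)}{1-t}\ge L,\qquad \frac{L\mu-h}{1-t}\le8LT_0a.$$

The first bound gives $\mathbb E\tau\le4a^2/L$, so $\mathbb P(\tau=T_0)\le1/8$. The second gives $\mathbb Eh(\tau)\le a+1024a^5/L\le5a/4$, so $\mathbb P(h(\tau)=2a)\le5/8$.

Thus $h$ hits zero with probability at least $1/4$, after which $b$ is a fair sign. It follows that $|\mathbb E[b\mid X(0)]|\le3/4$ whenever $|h(0)|\le a$. This event has probability at least $cL^{-1/4}$. ∎

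## B Proof of Main Results in Section 3.2

### B.1 Proof of Theorem 1

Write $\ell=\log D$. We may assume $D$ is large, since otherwise $\mathcal G=\emptyset$ suffices. Throughout, $t\le T\le\ell/\sqrt D$. Define

$$R_t=\bar X(t)-\bar X(0)-\int_0^tm_s\,ds,\qquad A_t=\int_0^t\big(m(Ss\,y_s)-m_s\big)ds.$$

Then $y_t=\bar X(t)-R_t+A_t$, and

$$St\,y_t=\beta_t\bar X(t)+StA_t+\zeta_t,\qquad \zeta_t=(St-\beta_t)\bar X(t)-StR_t. \tag{5}$$

**Step 1. Bounding the noise in a fixed direction.** Fix $v\in[0,1]^{D\times S}$. Given $\xi_1$, the variable $\langle v,\bar\xi_t-t\bar\xi_1\rangle$ is a sum of $D$ independent centered terms, each with range at most one. By Hoeffding's lemma and Jensen's inequality,

$$\mathbb Ee^{\lambda\langle v,\bar X(t)-tm_t\rangle}\le e^{\lambda^2D/8},\qquad \mathbb Ee^{\lambda\langle v,\bar X(t)\rangle}\le e^{|\lambda|tD+\lambda^2D/8}. \tag{6}$$

By (2), $R_t=M_t-\int_0^t(\bar X(s)-sm_s)(1-s)^{-1}ds$. The martingale $\langle v,M\rangle$ has jumps at most one and intensity at most $2D$. Use (3) for it, and use (6) with Jensen's inequality for the integral. The Cauchy–Schwarz inequality then gives

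$$\mathbb Ee^{\lambda\langle v,R_t\rangle}\le e^{5\lambda^2Dt},\qquad|\lambda|\le1/2. \tag{7}$$

We have $|St-\beta_t|\le Ct^2$. For $\lambda=D^{1/5}$, the quantities $\lambda t$, $\lambda t^3D$, $\lambda^2t^4D$ and $\lambda^2t^3D$ all tend to zero. So (6), (7) and Cauchy–Schwarz yield

$$\mathbb E\exp\big(D^{1/5}|\langle v,\zeta_t\rangle|\big)\le3. \tag{8}$$

The rows of $\zeta_t$ sum to zero, so (8) also holds with $v=\bar z$ for any fixed word $z$.

**Step 2. Passing to the posterior.** The posterior given $X(t)$ is $p_1(z)r_t(z)$, where $r_t(z)=p_{t|1}(X(t)|z)/p_t(X(t))$. By convexity of $x\mapsto1/x$ and the product form of the kernel,

$$\mathbb E\sum_zp_1(z)r_t(z)^2\le\max_{z,z'}\sum_x\frac{p_{t|1}(x|z)^2}{p_{t|1}(x|z')}\le(1+4St^2)^D\le e^{4S\ell^2}.$$

Let $\eta_t=\sum_zp_1(z)r_t(z)|e^{\langle\zeta_t,\bar z\rangle}-1|$. Split the sum according to whether $|\langle\zeta_t,\bar z\rangle|\le D^{-1/10}$. On the remaining part, apply Cauchy–Schwarz under $p_1\otimes\mathbb P$ and then (8). This gives

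$$\mathbb E\eta_t\le2D^{-1/10}+Ce^{2S\ell^2-D^{1/10}/2}\le3D^{-1/10}.$$

**Step 3. Bounding the amplification.** Define

$$\Gamma=e^2S\int_0^Tt\|\Sigma_t\|_F\,dt,\qquad Q=2e^2\sqrt D\int_0^T\eta_t\,dt,$$

and let $\mathcal G=\{\Gamma\le\ell/40,\ Q\le D^{-1/20}\}$. Cauchy–Schwarz and Lemma 2 give $\mathbb E\Gamma^2\le CT^2D=CK^2$. Step 2 gives $\mathbb EQ\le C\ell D^{-1/10}$. By Markov's inequality, $\mathbb P(\mathcal G^c)\le CK^2/\ell^2$.

As long as $\|A_t\|\le1/(S\ell)$, Lemma 3 applies to (5) with $a=StA_t$. It gives

$$\|\dot A_t\|\le e^2St\|\Sigma_t\|_F\|A_t\|+2e^2\sqrt D\,\eta_t.$$

By Grönwall's inequality, $\|A_t\|\le Qe^\Gamma$ during this time. On $\mathcal G$ the right side is at most $D^{-1/40}<1/(S\ell)$. By continuity, the bound holds on all of $[0,T]$.

**Step 4. Deriving the final bound.** We have

$$\bar X(1)-y_T/T=\big(\bar X(1)-\bar X(T)/T\big)+R_T/T-A_T/T.$$

We may assume $K\epsilon>3$. On $\mathcal G$, we then have $|\langle v,A_T\rangle|/T\le D/K<\epsilon D/3$. By Lemma 1, the first term paired with $v$ exceeds $\epsilon D/3$ in absolute value with probability at most $4e^{-cK^2\epsilon^2}$. By (7) with $\lambda=\pm\epsilon/30$, the second does so with probability at most $2e^{-c\epsilon^2DT}\le2e^{-cK^2\epsilon^2}$. ∎

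### B.2 Proof of Corollary 1

The two runs share $y_T$, and we apply Theorem 1 to each.

(a) Up to an additive constant, $\Phi(x)=\langle v,\bar x\rangle/D$. For $\lambda\in[1,\ell]$, take $\epsilon=\lambda/\ell$ and $K=\ell\lambda^{-2/3}$. Then

$$\mathbb P\big(|\Phi(X(1))-\Phi(X'(1))|>2\lambda/\ell\big)\le C\lambda^{-4/3}+Ce^{-c\lambda^{2/3}}.$$

Integrating over $\lambda$ proves (a).

(b) Write $H=H(p_1)$ and $\lambda=\epsilon\ell/\sqrt{1+H}$. We may assume $\lambda\ge1$. Take $K=\ell/\sqrt\lambda$, so that $K^2\epsilon^2=\lambda(1+H)$.

The set $\mathcal C=\{z:p_1(z)\ge e^{-h}\}$ has at most $e^h$ elements and mass at least $1-H/h$. If $v_z$ is the uncentered one-hot encoding of $z$, then $d_H(z,z')=\langle v_z,\bar z-\bar z'\rangle$. A union bound over the directions $v_z$, $z\in\mathcal C$, gives

$$\mathbb P\big(d_H(X(1),X'(1))>\epsilon D\big)\le H/h+C/\lambda+Ce^{h-c\lambda(1+H)}.$$

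With $h=c\lambda(1+H)/2$, the right side is at most $C/\lambda$. ∎

### B.3 Proof of Theorem 2

**Step 1. Construction.** Let $\mathcal S=\{\pm1\}$, let $k\to\infty$ be even, and set $L=k^3$ and $D=2kL$. Let $b_j$ and $e_i$ be independent fair signs, and put $\sigma=\prod_{j\le k}b_j$. The first half of the word consists of $k$ blocks of length $L$, with block $j$ constant and equal to $b_j$. The second half consists of $D/4$ consecutive pairs $(e_i,\sigma e_i)$.

By the law of large numbers, $\Phi_2=3/4+\sigma/8+o(1)$ in probability. So it suffices to prove $\mathbb E|\mathbb E[\sigma(X(1))\mid X(0)]|\to0$.

**Step 2. Decoupling the blocks.** Let $\tilde X$ have the same initial law and the same rates on the second half, while each block of the first half follows its own two-mode flow from Lemma 4. We compare $X$ and $\tilde X$ up to time $T=\log k/\sqrt L$.

Given block $j$ alone, $b_j$ has a posterior $w_j$ with mean $\mu_j$. The likelihood of the second half is proportional to $1+\sigma\vartheta$. Here $\vartheta=\tanh\alpha$, and $\alpha$ is $\operatorname{artanh}(t^2)$ times the sum of the $D/4$ pair products of the current state. Writing $\Pi_j=\prod_{i\ne j}\mu_i$, the full posterior of $b_j$ is

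$$w_j^{\rm full}(b)=w_j(b)\,\frac{1+\vartheta b\Pi_j}{1+\vartheta\mu_j\Pi_j}.$$

We have $\sum_j(1-\mu_j^2)\Pi_j^2\le1$, since this is the probability of exactly one failure among independent trials with success probabilities $\mu_j^2$. Hence

$$\sum_j\chi^2(w_j^{\rm full}\|w_j)\le\frac{\vartheta^2}{(1-|\vartheta|)^2}=\frac{(e^{2|\alpha|}-1)^2}{4}.$$

Given $\sigma$, the pair products of $\xi_t$ are independent signs with mean $\sigma t^2$. Since $T^2\sqrt D\to0$, Hoeffding's inequality bounds the expectation of the right side under $p_t$ by $CT^4D$ for $t\le T$.

By Girsanov's theorem (Wan et al., 2026, proof of Theorem 1), the KL divergence of the path laws is the expected time integral, under $X$, of $\sum(u\log(u/\tilde u)-u+\tilde u)$. Each summand is at most $(u-\tilde u)^2/\tilde u$. The divergence on $[0,T]$ is therefore at most

$$2L\int_0^T\mathbb E\sum_j\chi^2(w_j^{\rm full}\|w_j)\,dt\le CLT^5D\le Ck^{-1/2}\log^5k\to0.$$

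**Step 3. Conclusion.** Apply Lemma 1 to each block with $\epsilon=1/4$. Except with probability $4k\,e^{-(\log k)^2/128}\to0$, every block sum has the same sign at times $T$ and $1$. This holds for $X$ and for the first half of $\tilde X$.

By Step 2 and Pinsker's inequality, the joint law of the seed and the final parity differs between the two processes by $o(1)$ in total variation. The blocks of $\tilde X$ are independent, so Lemma 4 gives

$$\mathbb E\big|\mathbb E[\sigma(X(1))\mid X(0)]\big|\le(1-cL^{-1/4})^k+o(1)\le e^{-ck^{1/4}}+o(1)\to0.\qquad∎$$

## C Proof of Results in Section 3.3

*Sketch of proof.* Before time $t_*$ the flow is close to pure resampling noise. After $t_*$ the nearest training point no longer changes. Over a short interval it is also unlikely to change. The problem thus reduces to the noise sensitivity of a nearest neighbor.

Put $\Lambda=\log(nD)$ and $h_i(x)=\langle\bar z_i,\bar x\rangle$. Let $I(x)$ be the unique maximizer of $h_i(x)$, with $I(x)=\emptyset$ in case of a tie. The *critical regime* means $\gamma\to\gamma_0\in(0,\infty)$, so that $\log n\asymp D^{1/3}$. In that regime we fix $\delta\in(0,1/2)$ and set $t_\pm=(1\pm\delta)t_*$.

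**Step 1. The flow before $t_*$.** Let $B(t)$ start at $X(0)$ and resample each token uniformly at rate one. Its law does not depend on the data. Given the data, couple $X$ and $B$ so that, while they agree, they make each jump together at the smaller of their two rates. By (1), they separate before time $T$ with probability at most

$$\int_0^T\sum_{x,d}\sum_{s\ne x^d}p_t(x)\big|u_t^d(s,x)-S^{-1}\big|\,dt\le2\int_0^T\sum_d\|q_t^d-\pi\|_1\,dt=:\Delta_T.$$

We used $\|p_t-\pi\|_1\le\|q_t^d-\pi\|_1$, which holds because $p_t$ is obtained from $q_t^d$ by noising token $d$.

For fixed $x$, the ratio $q_t^d(x)/\pi(x)$ is an average of $n$ i.i.d. nonnegative variables $Y_i$ with mean one. For $a\in(0,1]$ we have $\mathbb EY_i^{1+a}=S^a\psi_a(t)^{D-1}$, where

$$\psi_a(t)=\frac{(1+(S-1)t)^{1+a}+(S-1)(1-t)^{1+a}}{S}=1+\frac{a(1+a)}2(S-1)t^2+O(t^3).$$

The remainder vanishes when $a=1$. The inequality of von Bahr and Esseen (1965) states that $\mathbb E|\sum_i W_i|^{1+a}\le2\sum_i\mathbb E|W_i|^{1+a}$ for independent centered $W_i$. It gives

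$$\mathbb E\|q_t^d-\pi\|_1\le C\big(n^{-a}\psi_a(t)^D\big)^{1/(1+a)}.$$

Take $a=1$, and then $a=\delta$, noting that $(1+\delta)(1-\delta)^2<1-\delta$. We obtain

$$\mathbb E\Delta_{\min(t_*,1)/2}\le CDn^{-1/4},\qquad \mathbb E\Delta_{t_-}\le CDn^{-\delta^2/2}\to0\ \text{ in the critical regime}. \tag{9}$$

**Step 2. The flow after $t_*$.** Write $\xi_1=z_J$ with $J$ uniform, and let

$$\varepsilon_t=\mathbb P\Big(h_J(\xi_t)-\max_{i\ne J}h_i(\xi_t)\le2\Big).$$

Given $J$, the match counts $h_i(\xi_t)+D/S$ are independent. They have law $\mathrm{Bin}(D,1/S)$ for $i\ne J$, and $\mathrm{Bin}(D,1/S+t(1-1/S))$ for $i=J$. In particular $\varepsilon_t$ is non-increasing.

Changing one token moves $h_J-h_i$ by at most two. So $I(\xi_t^{d,0})=I(\xi_t^{d,1})=J$ with probability at least $1-\varepsilon_t$. By (1), the expected number of jumps of $X$ after time $T$ that change $I$ is at most $D\varepsilon_T$. Also $\mathbb P(I(X(1))=\emptyset)\le\varepsilon_1$. Hence

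$$\mathbb P\big(I(X(T))\ne\emptyset,\ X(1)=z_{I(X(T))}\big)\ge1-(D+1)\varepsilon_T. \tag{10}$$

For $T=C_0\sqrt{\Lambda/D}\le1$ with $C_0$ large, Hoeffding's inequality gives $\varepsilon_T\le D^{-2}$. In the critical regime, apply Bernstein's inequality on both sides of the level $(1+\delta/2)t_*D(1-1/S)$. It gives

$$\varepsilon_{t_+}\le n^{1-(1+\delta/2)^2+o(1)}+n^{-\delta^2/4+o(1)}=o(1/D).$$

**Step 3. Short intervals.** Start the flow at time $t_0$ from a state $x$ independent of the data. We claim that if $\omega\ge16/D$ and $t_0+\omega\le1/2$, then

$$\mathbb P\big(I(X(t_0+\omega))=I(x)\ne\emptyset\big)\ge1-C\sqrt{\Lambda\omega}. \tag{11}$$

We may assume that $\Lambda\omega$, and hence $\Lambda/D$, is below a small constant. Let $\mathcal A$ be the event that $|\langle\bar z_i,\bar z_j\rangle|\le2\sqrt{D\Lambda}$ for all $i\ne j$ and $\max_ih_i(x)\le2\sqrt{D\Lambda}$. By Hoeffding's inequality, $\mathbb P(\mathcal A^c)\le1/D$.

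Let $\tilde h_j=h_j(x)+U_j$, with independent $U_j$ uniform on $[0,1)$. Let $i$ maximize $\tilde h_j$, so that it also maximizes $h_j(x)$. For $j\ne i$, put $G_j(t)=h_i(X(t))-h_j(X(t))$.

By (2), the process $G_j/(1-t)$ has drift $\langle\bar z_i-\bar z_j,m_t\rangle/(1-t)^2$. While $G_j\ge0$, the posterior weight of $z_i$ is at least that of $z_j$. On $\mathcal A$ the drift is then at least $-16\sqrt{D\Lambda}$. The jumps are at most $4$, with intensity at most $2D$.

Take $\lambda=(D\omega)^{-1/2}\le1/4$ and condition on the data, $x$ and the $U_j$. On $\mathcal A$, (3) and the maximal inequality bound the probability that $G_j\le0$ at some time in $[t_0,t_0+\omega]$ by

$$\exp\big(-\lambda G_j(t_0)+16\sqrt{\Lambda\omega}+32\big)\le Ce^{-\lambda(\tilde h_i-\tilde h_j)}. \tag{12}$$

It remains to sum over $j$. Consecutive masses of $\mathrm{Bin}(D,1/S)$ have ratio

$$\frac{D-k}{(S-1)(k+1)}\ge1-C\sqrt{\Lambda/D}\qquad\text{for }k\le D/S+3\sqrt{D\Lambda}. \tag{13}$$

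So each mass at $k\le D/S+2\sqrt{D\Lambda}$ is followed by $\lfloor\sqrt{D/\Lambda}\rfloor$ masses that are at least a constant times as large. The hazard rate of $\tilde h_j$ is thus at most $\kappa=C\sqrt{\Lambda/D}$ on the range allowed by $\mathcal A$.

Let $\bar F$ be the survival function of $\tilde h_j$. The variables $F_j=\bar F(\tilde h_j)$ are i.i.d. uniform. On $\mathcal A$,

$$e^{-\lambda(\tilde h_i-\tilde h_j)}\le(F_i/F_j)^r,\qquad r=\lambda/\kappa=c/\sqrt{\Lambda\omega}\ge2.$$

Since $F_i$ is the smallest of the $F_j$,

$$\mathbb E\sum_{j\ne i}(F_i/F_j)^r=n(n-1)\int_0^1(1-u)^{n-2}\int_u^1(u/u')^r\,du'\,du\le\frac1{r-1}.$$

Together with (12), this proves (11).

**Step 4. Proof of (a) and (b).** For (a) we may assume $\Lambda^3/D$ is small. Combine (10) and (11) with $t_0=0$ and $\omega=T=C_0\sqrt{\Lambda/D}$.

For (b), let $P_t$ be the semigroup of $B$. Its log-Sobolev constant $\alpha_S>0$ does not depend on $D$, and $\|P_tf\|_2\le\|f\|_{1+e^{-4\alpha_St}}$ with norms under $\pi$ (Diaconis and Saloff-Coste, 1996). So there is $c\in(0,1]$ such that

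$$\|P_tf\|_2^2\le\pi(f)^{1+ct}\qquad\text{for }0\le f\le1,\ t\le1.$$

Condition on the data. Set $T=\min(t_*,1)/2$ and $f_z(x)=\mathbb P(X(1)=z\mid X(T)=x)$. Couple both runs as in Step 1, independently given the seed. That coupling also gives $\sum_z|\pi(f_z)-p_1(z)|\le2\Delta_T$. Hence

$$\begin{aligned}\mathbb P(X(1)=X'(1)\mid\text{data})&\le\sum_z\|P_Tf_z\|_2^2+2\Delta_T\\&\le\sum_zp_1(z)^{1+cT}+6\Delta_T\le\Big(\sum_zp_1(z)^2\Big)^{cT}+6\Delta_T.\end{aligned}$$

Since $\mathbb E\sum_zp_1(z)^2\le n^{-1}+S^{-D}$, Jensen's inequality and (9) prove (b). Parts (a) and (b) imply (c) for $\gamma_0=0$ and $\gamma_0=\infty$.

**Step 5. The critical regime.** By (9), the pair $(X(t_-),X'(t_-))$ agrees, with probability $1-o(1)$, with $(B(t_-),B'(t_-))$, which is independent of the data. Apply (11) on $[t_-,t_+]$ and (10) at $t_+$. The training points are distinct with probability $1-o(1)$, so

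$$\mathbb P(X(1)=X'(1))=\mathbb P\big(I(B(t_-))=I(B'(t_-))\ne\emptyset\big)+O(\sqrt{\delta\gamma_0})+o(1). \tag{14}$$

The two noise states differ in $k$ positions, where $k/(2t_-D(1-1/S))\to1$ in probability. Condition on the two states. The match counts of a training point with them are $N_0+N_1$ and $N_0+N_2$. Here $N_0\sim\mathrm{Bin}(D-k,1/S)$. Independently of $N_0$, the counts $N_1,N_2$ are two cells, each of probability $1/S$, of a multinomial with $k$ trials. These triples are i.i.d. across training points.

Let $b_n$ be the least integer with $\mathbb P(N_0>b_n)\le1/n$, and rescale:

$$V_0=St_*(N_0-b_n),\qquad V_a=St_*(N_a-k/S),\quad a=1,2.$$

The pair $(V_1,V_2)$ has bounded exponential moments of every order. It converges to a centered Gaussian pair $(W_1,W_2)$ with

$$\operatorname{Var}(W_2-W_1)=\lim S^2t_*^2\cdot2k/S=(1-\delta)\gamma_0.$$

Binomial moderate deviations give $b_n-(D-k)/S\sim t_*D(1-1/S)$. Use the ratio in (13) with $D$ replaced by the number of trials of $N_0$. Within distance $O(1/t_*)$ of $b_n$, consecutive masses of $N_0$ have ratio $1-(1+o(1))St_*$. The ratios are decreasing, so the same holds for consecutive tail probabilities. Thus $n\mathbb P(V_0>y)\to e^{-y}$ for every $y$. Log-concavity of the binomial tail also gives $n\mathbb P(V_0>y)\le Ce^{-y+|y|/2}$ for all $y$.

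This bound and the exponential moments give uniform integrability. On each set $\{\max(y_1,y_2)>y\}$, the measure $n\,\mathrm{Law}(V_0+V_1,V_0+V_2)$ therefore converges weakly to

$$\int_{\mathbb R}e^{-g}\,\mathbb P\big((g+W_1,g+W_2)\in\cdot\,\big)\,dg.$$

So the $n$ rescaled pairs converge to a Poisson process with this intensity. In the limit, each coordinate has a unique maximizer almost surely. The probability on the right of (14) hence converges to the probability that one Poisson point maximizes both coordinates.

Let $W'$ be an independent copy of $W$. By Mecke's formula, this last probability equals

$$\mathbb E_W\int_{\mathbb R} e^{-g}\exp\Big(-e^{-g}\,\mathbb E_{W'}\max_{a=1,2}e^{W_a'-W_a}\Big)dg=\mathbb E_W\frac{e^{W_1}}{\mathbb E_{W'}\big[e^{W_1'}\,e^{((W_2'-W_1')-(W_2-W_1))_+}\big]}.$$

Tilt the law of $W$ by $e^{W_1}$ and the law of $W'$ by $e^{W_1'}$. The normalizing constants cancel. The Gaussians $W_2-W_1$ and $W_2'-W_1'$ are shifted by the same amount, and their variance is unchanged. The expression thus equals $\Theta((1-\delta)\gamma_0)$. Letting $\delta\downarrow0$ in (14) completes the proof of Theorem 3. ∎
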